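# Universality of Exploration for Single Observation Gradient Free Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The single-observation algorithm 1SPSA is linear in each observation and stores only its current estimate. Lauand and Meyn showed that correlating its probes can greatly reduce its variance. This paper determines which behaviors can be produced by probes and step-sizes that are drawn in advance, with step-sizes of either sign.

Fix a compact, uniformly coercive family of continuous objectives of polynomial growth. In dimension two or more, 1SPSA can be made to follow *any* path that depends continuously on the objective, with high probability and from noisy observations. In dimension one, it can follow every translation-equivariant Lipschitz flow if and only if the family contains no parabola.

A rate is obtained for flows that are rational in finitely many local averages of the objective, such as the smoothed Newton flow, provided no objective is quadratic in a coordinate direction. The end point is reached to accuracy $\varepsilon$ with $\varepsilon^{-2-o(1)}$ observations. In general no algorithm can improve the exponent 2.

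## 1 Introduction

The one-measurement form of simultaneous perturbation stochastic approximation [18] seeks a minimizer $\theta^{\rm opt}$ of $\Gamma:\mathbb R^d\to\mathbb R$ through the recursion

$$\text{1SPSA:}\qquad \theta_{n+1}=\theta_n-\alpha_{n+1}\,\xi_{n+1}\,[\Gamma(\theta_n+\xi_{n+1})+\nu_{n+1}]. \tag{1}$$

Here $\{\nu_n\}$ is observation noise, and the usual exploration gain has been absorbed into the step-size $\alpha_n$ and the probe $\xi_n$. We call $\{(\alpha_n,\xi_n)\}$ the *design*. It is drawn before any observation is made. We allow $\alpha_n<0$, as in the higher-order kernel methods of [15].

Lauand and Meyn [11] found that one negatively correlated design, zig-zag exploration, reduces variance by orders of magnitude. They close with the problem of non-convex objectives, for which the mean flow is not globally stable. Both point to a general question: *what can (1) be made to do through its design alone?*

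Standard theory suggests a narrow answer. With stationary probes and a small step-size, (1) follows the mean flow

$$\tfrac{d}{dt}\vartheta_t=-\mathsf E[\xi\,\Gamma(\vartheta_t+\xi)], \tag{2}$$

whose right-hand side is linear in $\Gamma$. Newton steps, momentum and comparisons between distant minima all appear to require memory or nonlinear processing. We show that they do not.

*Products of observations.* Let $d=1$, with $\Gamma$ smooth and no noise. Two zig-zag steps, with $\xi_1=-\xi_2=b$ and $\alpha_1=\alpha_2=a/b$, give

$$\theta_2-\theta_0=-2ab\,\Gamma'(\theta_0)-a^2\,\Gamma(\theta_0)\Gamma'(\theta_0)+O\big((|a|+|b|)^3\big).$$

The first term is the one seen in (2). The second is a product. It arises because the first observation moves the point at which the second is taken. Nested zig-zags create products of higher degree, and the issue is whether these are rich enough to approximate everything.

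**Approach to analysis:** The flows that (1) can follow are closed under Lie brackets. A particular sum of triple brackets acts as multiplication by a Wronskian of local averages of $\Gamma$. This yields an algebra of functions of the unknown objective, to which the Stone–Weierstrass theorem applies. Quadratic objectives require a separate argument.

**Contributions:** The first three results concern a compact, uniformly coercive family of continuous objectives of polynomial growth. Neither convexity nor differentiability is assumed.

- For $d\ge2$, an assignment of paths to objectives can be tracked by (1) if and only if it is continuous (Thm. 2.1). The paths may come from a method that has memory and uses exact derivatives.

- Every translation-equivariant Lipschitz flow can be tracked, uniformly over bounded sets of initial conditions. The only exceptions occur when $d=1$ and the family contains a parabola (Thm. 2.2).

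- If the flow is rational in local averages, and no objective is quadratic in a coordinate direction, its end point can be computed from $\varepsilon^{-2-o(1)}$ noisy observations (Thm. 2.3).

- With a state-dependent exploration gain added, one fixed design converges almost surely to the global minimizer from every initial condition. This holds for every objective that has a unique global minimizer and satisfies the growth conditions (6) (Cor. 2.4).

**Commentary:** These results describe the limits of exploration design, and we make no claim that the designs are practical. Thms. 2.1 and 2.2 give no bound on the number of observations. Thm. 2.3 controls only the end point, and its constant is not estimated. The probes are not small, and the proofs use step-sizes of both signs.

**Literature Review:** The recursion (1) descends from Kiefer and Wolfowitz [8]. The sequel [12] to [11] finds a trade-off between bias and covariance for Markovian exploration, and avoids it by adding a filter.

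Lie brackets are a standard tool in extremum seeking [5]. Particular systems have been built to follow gradient flows [5, 7] or Newton flows [10]. These constructions may choose nonlinear functions of the observation or add auxiliary states. Neither freedom is available in (1).

The combination of brackets with polynomial approximation comes from ensemble control [1, 13], and Lemma A.2 is standard there. Our task is to prove the required density for the fields of (1), over an infinite-dimensional family of non-smooth objectives. To our knowledge, neither this classification nor the rate in Thm. 2.3 was known.

Several ingredients are borrowed. Identity (8) is classical for vector fields on the line [9]. The treatment of quadratics uses the shears of Andersén–Lempert theory [2]. Lemma A.7 follows the product formulas of [4, 19]. Compressing cells and then transporting them is a device from [16]. The obstruction in dimension one is the negative Schwarzian property of quadratic maps [17].

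Earlier global convergence results include annealing, with convergence in probability [14], and scalar extremum seeking under conditions on the averaged system [20]. State-dependent diffusions are analyzed in [3, 6] with the minimum value assumed known.

## 2 Main Results

### 2.1 Preliminaries

**Assumptions:**

**(A1)** $\mathcal K$ is a set of continuous functions on $\mathbb R^d$, compact for locally uniform convergence. Each member has at most polynomial growth, and $\inf_{\Gamma\in\mathcal K}\Gamma(\theta)\to\infty$ as $\|\theta\|\to\infty$.

**(A2)** The $\nu_n$ are independent, with mean zero and variance at most $\sigma^2<\infty$. The case $\sigma=0$ is allowed.

**(A3)** A design is a random sequence $\{(\alpha_n,\xi_n):1\le n\le N\}$ in $\mathbb R\times\mathbb R^d$, independent of the noise. Its length $N$ is deterministic, and $\xi_n$ and $\alpha_n\xi_n$ are bounded. Its law may depend on $\mathcal K$ and $\sigma$, but not on which $\Gamma\in\mathcal K$ is observed.

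**Notation:** Let $\mathcal K_R=\{\Gamma(\theta+\cdot):\Gamma\in\mathcal K,\ \|\theta\|\le R\}$. This set also satisfies (A1).

A *field* is a map $F:\bigcup_R\mathcal K_R\to\mathbb R^d$ that is continuous on each $\mathcal K_R$. A *functional* is the scalar analogue. We write $F(\theta)$ for $F(\Gamma(\theta+\cdot))$. A field thus depends on the objective as seen from the current point, so it shares the translation equivariance of (1). It is *Lipschitz* if it is locally Lipschitz in $\theta$, uniformly in $\Gamma$. It is *smooth* if all its $\theta$-derivatives exist and are fields.

A *kernel* is a smooth, compactly supported $\varphi:\mathbb R^d\to\mathbb R$ whose derivatives of order $p$ are bounded by $Ce^{Cp^2}$, for some $C$ and all $p$. The usual bump functions qualify. A *local average* is a smooth functional of the form

$$u_\varphi(G)=\int G(b)\varphi(b)\,db .$$

For $\eta>0$ define the centroid

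$$c_\eta(G)=\frac{\int x\,w(x)\,dx}{\int w(x)\,dx},\qquad w=(\min G+\eta-G)_+ . \tag{3}$$

It is a field by (A1), and $c_\eta(\Gamma(\theta+\cdot))=c_\eta(\Gamma)-\theta$.

### 2.2 The Reach of Exploration Design

A collection of paths $\{\vartheta_t:0\le t\le1\}$, indexed by $\Gamma$ and possibly by $\theta_0$, *can be tracked* if for every $\varepsilon>0$ there is one design such that, for every index,

$$\mathsf P\Big\{\sup_{0\le t\le1}\|\theta_{\lfloor Nt\rfloor}-\vartheta_t\|>\varepsilon\Big\}\le\varepsilon . \tag{4}$$

The proofs of the following results are completed in Section A.5.

**Arbitrary paths**

**Theorem 2.1.** *Suppose (A1)–(A3) hold with $d\ge2$, and fix $\theta_0$. To each $\Gamma\in\mathcal K$ assign a continuous path $\vartheta(\Gamma)$ starting at $\theta_0$. These paths can be tracked if and only if $\Gamma\mapsto\vartheta(\Gamma)$ is continuous in the uniform norm.*

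**Arbitrary flows** An *admissible flow* is the collection of solutions of

$$\tfrac d{dt}\vartheta_t=F_t(\vartheta_t),\qquad \vartheta_0=\theta_0,\qquad \Gamma\in\mathcal K,\quad \|\theta_0\|\le R, \tag{5}$$

for some $R<\infty$. We require $F_t(G)$ to be continuous on each $[0,1]\times\mathcal K_{R'}$ and Lipschitz uniformly in $t$. We also require the solutions to stay in a common bounded set for $0\le t\le1$.

**Theorem 2.2.** *Under (A1)–(A3) the following are equivalent:*

*(i) Every admissible flow can be tracked.*

*(ii) Either $d\ge2$, or $\mathcal K$ contains no quadratic polynomial.*

**The number of observations** A field is *rational* if each component is $P/Q$, where $P$ and $Q$ are polynomials in finitely many local averages and $Q$ never vanishes.

**Theorem 2.3.** *Suppose (A1)–(A3) hold, and that the distribution $\partial_i^3\Gamma$ is nonzero for every $\Gamma\in\mathcal K$ and every coordinate $i$. Let (5) be an admissible flow with $F_t\equiv F$ rational. For each $\delta>0$ there is $C<\infty$ such that, for all $\varepsilon,\beta\in(0,1)$, some design of length*

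$$N\le C\beta^{-1}\varepsilon^{-2-\delta}$$

*achieves $\mathsf P\{\|\theta_N-\vartheta_1\|>\varepsilon\}\le\beta$ for all $\Gamma\in\mathcal K$ and $\|\theta_0\|\le R$.*

**Global convergence** The recursion (1) can diverge from a distant initial condition [11, 12]. The remedy in those papers is a state-dependent gain $g$:

$$\theta_{n+1}=\theta_n-\frac{\alpha_{n+1}}{g(\theta_n)}\,\xi_{n+1}\,[\Gamma(\theta_n+g(\theta_n)\xi_{n+1})+\nu_{n+1}].$$

Consider the objectives that satisfy, for some $j<\infty$ and all $x,y$,

$$|\Gamma(0)|\le j,\qquad |\Gamma(x)-\Gamma(y)|\le j(1+\|x\|+\|y\|)\|x-y\|,\qquad \Gamma(x)\ge\|x\|/j-j. \tag{6}$$

**Corollary 2.4.** *Suppose (A2) holds. There are designs $\mathcal D_1,\mathcal D_2,\dots$ and constants $S_1,S_2,\dots$, depending only on $d$ and $\sigma$, with the following property. Run the designs in succession, using $g(\theta)=\max\{1,\|\theta\|/S_j\}$ during $\mathcal D_j$. Then $\theta_n\to\theta^{\rm opt}$ almost surely, for every $\theta_0$ and every $\Gamma$ that satisfies (6) and has a unique global minimizer.*

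## 3 Examples

**A straight line to the minimizer:** Suppose $d\ge2$ and each $\Gamma\in\mathcal K$ has a unique global minimizer. Then $\theta^{\rm opt}$ is continuous in $\Gamma$. By Thm. 2.1 the estimates can follow $(1-t)\theta_0+t\theta^{\rm opt}$, whatever barriers lie along that segment.

**Momentum:** Suppose $d\ge2$ and the gradients of the members of $\mathcal K$ have a common Lipschitz constant. The solution of $\ddot\vartheta+\dot\vartheta+\nabla\Gamma(\vartheta)=0$, started at rest, is continuous in $\Gamma$. It can therefore be tracked, although (1) has no velocity variable.

**Newton's method:** Suppose the members of $\mathcal K$ are strongly convex with a common modulus. Let $\Gamma_\varphi(\theta)=\int\Gamma(\theta+b)\varphi(b)\,db$ for a probability kernel $\varphi$. Its derivatives are local averages, so $F=-(\nabla^2\Gamma_\varphi)^{-1}\nabla\Gamma_\varphi$ is rational. Thm. 2.3 applies whenever its third-derivative condition holds.

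**The exponent 2 is necessary:** Let the noise be $N(0,\sigma^2)$ with $\sigma>0$. Suppose $\mathcal K$ contains a segment $\Gamma+s\psi$, with $\psi$ bounded, along which $\vartheta_1$ has nonzero derivative at $s=0$. Any algorithm that achieves accuracy $\varepsilon$ with probability $3/4$ distinguishes $s=0$ from $s=C\varepsilon$. The relative entropy of $N$ adaptive observations is at most $N(C\varepsilon\|\psi\|_\infty)^2/2\sigma^2$. Pinsker's inequality gives $N\ge c\,\varepsilon^{-2}$.

**The parabola:** Let $d=1$ and let $\Gamma$ be quadratic. Run (1) from four initial conditions, with the same design and noise. Each step applies a polynomial $\phi$ of degree at most two, so

$$\phi(x)-\phi(y)=(x-y)\,L(x+y)$$

with $L$ affine. For $x_1<x_2<x_3<x_4$ consider the cross-ratio

$$\chi=\frac{(x_4-x_1)(x_3-x_2)}{(x_2-x_1)(x_4-x_3)}.$$

A step multiplies $\chi$ by

$$\frac{L(x_1+x_4)\,L(x_2+x_3)}{L(x_1+x_2)\,L(x_3+x_4)}.$$

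If the step preserves the order of the points, all four factors are positive. The two in the numerator have the same sum as the two in the denominator, and are at least as close to each other. Hence $\chi$ cannot decrease while the order is preserved.

Now take $F(\theta)=f(\theta-c_1(\Gamma))$, with $f$ odd, bounded and Lipschitz, $f(1)=0$ and $f(2)>0$. Relative to $c_1(\Gamma)$, this flow takes $(-2,-1,1,2)$ to $(-r,-1,1,r)$ with $r>2$. It reduces $\chi$ from $8$ to $4r/(r-1)^2$. If (4) held for small $\varepsilon$, all four paths would be tracked simultaneously with positive probability. This is a contradiction, so (i) implies (ii) in Thm. 2.2.

## 4 Conclusions

The linearity of (2) reflects stationary exploration and is not a limitation of the 1SPSA recursion. Under (A1)–(A3) with $d\ge2$, continuity in the objective is the only constraint on what a design can achieve. Two questions remain open: what is possible with positive step-sizes alone, and how short a design can be when the entire path must be tracked.

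## A Technical Proofs

The flow of a field $X$ is denoted $e^{tX}$, and $[X,Y]=(\partial Y)X-(\partial X)Y$. All estimates are uniform over $\Gamma\in\mathcal K$ and bounded sets of $\theta$. Designs run in succession are drawn independently, so each guarantee applies conditionally on the past. Lengths are adjusted by inserting idle steps, with $\alpha_n=0$.

### A.1 Attainable fields

A field $F$ is *attainable* if for all $R,\varepsilon>0$ there is $t_0>0$ with the following property. For each $|t|\le t_0$ and $\beta>0$, some design achieves

$$\|\theta_N-\theta_0-tF(\theta_0)\|\le\varepsilon|t|,\qquad \max_n\|\theta_n-\theta_0\|\le\varepsilon \tag{7}$$

with probability at least $1-\beta$, for all $\Gamma\in\mathcal K$ and $\|\theta_0\|\le R$.

**Lemma A.1.** *Let $m$ be a nonzero finite signed measure with compact support and no atom at $0$. Then*

$$X_m(G)=\int\frac{b}{\|b\|}\,G(b)\,m(db)$$

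*is attainable. If $X_m$ is Lipschitz, $|t|$ is small and $\beta N\ge1$, a design of length $N$ ends within $C/\sqrt{\beta N}$ of $e^{tX_m}\theta_0$ with probability at least $1-\beta$.*

*Proof.* Draw $\xi_n$ i.i.d. from $|m|/\|m\|$, and set

$$\alpha_n=-\frac{t\,\|m\|}{N\|\xi_n\|}\,\frac{dm}{d|m|}(\xi_n).$$

Then $\theta_{n+1}=\theta_n+(t/N)[X_m(\theta_n)+\Delta_{n+1}]$, where $\{\Delta_n\}$ is a martingale difference sequence. Stop the process when $\|\theta_n\|>R+1$. Until then the conditional variances are bounded.

By Doob's inequality, with probability at least $1-\beta$ all stopped partial sums of $(t/N)\Delta_n$ have norm at most $C|t|/\sqrt{\beta N}$. For small $|t|$ and $\beta N\ge1$, the process is not stopped on this event. Uniform continuity of $X_m$ gives (7) for large $N$. Gronwall's inequality gives the second claim. ∎

**Lemma A.2.**

*(i) The attainable fields form a vector space. It contains any field that is, on each $\mathcal K_R$, a uniform limit of attainable fields.*

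*(ii) An admissible flow can be tracked if each $F_t$ is attainable.*

*(iii) If $X$ and $Y$ are smooth and attainable, so is $[X,Y]$.*

*Proof.* (i) For a sum, run the two designs in succession and use uniform continuity. Scalar multiples and limits follow directly from (7).

(ii) Take a ball containing the unit neighborhood of all the solutions. On this ball, approximate every $F_t$ within $\varepsilon'$ by one of finitely many $F_{t_i}$. For large $k$, run $k$ designs from (7), each with time $1/k$, accuracy $\varepsilon'$ and failure probability $\varepsilon'/k$. Pad them to equal length. Their end points form an Euler scheme for (5) with velocity error at most $2\varepsilon'$, and the intermediate iterates are within $\varepsilon'$ of that scheme. Gronwall's inequality gives (4) for small $\varepsilon'$ and large $k$.

(iii) Flowing for time $s$ along $X,Y,-X,-Y$ in turn produces the displacement $s^2[X,Y]+O(s^3)$, with excursions $O(s)$. By (ii), each flow can be tracked within $s^3$ with arbitrarily high probability. Take $s=\sqrt{|t|}$, and exchange $X$ and $Y$ if $t<0$. ∎

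### A.2 Multiplication by Wronskians

Fix a unit vector $v$, and let a prime denote differentiation in the direction $v$. For smooth functionals put $[y,z]=yz'-y'z$, so that $[yv,zv]=[y,z]v$. Let $W(y_1,y_2,y_3)$ be the determinant with rows $(y_k)$, $(y_k')$, $(y_k'')$.

**Lemma A.3.** *With the sum taken over cyclic permutations of $(y_1,y_2,y_3)$,*

$$\sum_{\rm cyc}[y_1,[[y_2,y_3],y]]=-2\,W(y_1,y_2,y_3)\,y. \tag{8}$$

*Moreover, $[y_1,\mu y]-\mu[y_1,y]=y_1\mu'y$.*

*Proof.* With $q=[y_2,y_3]$,

$$[y_1,[q,y]]=y_1q\,y''-y_1'q\,y'+(y_1'q'-y_1q'')\,y.$$

Write $|ijk|$ for the determinant whose rows are the derivatives of orders $i,j,k$. The cyclic sums of the three coefficients are $|001|=0$, $-|101|=0$, and $|102|-|012|-|003|=-2W$. The second identity is the product rule. ∎

Let $\mathcal L_v$ be the Lie algebra generated by the constant $1$ and the local averages. Let $\mathcal A_v$ be the set of smooth functionals $\mu$ with $\mu\mathcal L_v\subset\mathcal L_v$. This is an algebra under pointwise multiplication, and $1\in\mathcal A_v\subset\mathcal L_v$. By Lemma A.3,

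$$W(y_1,y_2,y_3)\in\mathcal A_v\quad\text{and}\quad y\mu'\in\mathcal A_v\qquad\text{for all } y,y_k\in\mathcal L_v,\ \mu\in\mathcal A_v. \tag{9}$$

**Lemma A.4.** *For each $G\in\mathcal K_R$, some Wronskian $W$ of local averages has $W(G)\ne0$. If $\partial_v^3G\neq0$, some Wronskian $W$ of local averages has $W'(G)\ne0$.*

*Proof.* Suppose $P(\partial_v)G=0$ for a nonzero real polynomial $P$ of degree at most three. Mollify $G$ with a probability kernel and restrict it to a line parallel to $v$. The result solves the same ODE, has polynomial growth, and tends to $+\infty$ at both ends.

Polynomial growth means that only imaginary roots of $P$ contribute to this solution. Nonzero imaginary roots are simple, so they contribute bounded terms. Coercivity then forces a triple root at zero. Thus $P$ is a multiple of $x^3$.

It follows that $G,\partial_vG,\partial_v^2G$ are linearly independent distributions. So are $G,\partial_vG,\partial_v^3G$ when $\partial_v^3G\ne0$. Since kernels determine distributions, the linear map $\varphi\mapsto(u_\varphi,u_\varphi',u_\varphi'')(G)$ is onto $\mathbb R^3$. In the second case, so is $\varphi\mapsto(u_\varphi,u_\varphi',u_\varphi''')(G)$. The claims follow because $W=|012|$ and $W'=|013|$. ∎

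By compactness, for each $R$ there is a finite sum of squared Wronskians of local averages such that

$$D_0=\sum_lW_l^2>0\quad\text{on }\mathcal K_R. \tag{10}$$

**Lemma A.5.** *The field $yv$ is attainable for every $y\in\mathcal L_v$.*

*Proof.* First let $d=1$. Each $u_\varphi$ equals $X_m$ with $m(db)=\operatorname{sign}(b)\varphi(b)\,db$. Hence the Lie algebra $\mathcal L^0$ generated by the local averages alone is attainable.

This algebra is closed under differentiation, because its generators are. Taking $y=1$ in (8) therefore gives $W_l\in\mathcal L^0$. A second use of (8) shows that all positive powers of $D_0$ lie in $\mathcal L^0$. Scale so that $D_0\le1$ on $\mathcal K_R$. Then $1-(1-D_0)^k\to1$ uniformly, so the constant field is attainable.

For general $d$, the restrictions $x\mapsto\Gamma(\theta_0+xv)$ with $\|\theta_0\|\le R$ satisfy (A1) in dimension one. Multiplying the probes of a scalar design by $v$ runs that design on the line $\theta_0+\mathbb Rv$. Hence the constant field $v$ is attainable.

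The smooth field $Y_\varphi(G)=\int b\,G(b)\varphi(b)\,db$ is attainable by Lemma A.1. Integration by parts gives

$$u_\varphi v=-[v,Y_\varphi]-Y_{\partial_v\varphi}. \tag{11}$$

Lemma A.2 completes the proof. ∎

### A.3 Density

We use the following form of the Stone–Weierstrass theorem. The closure of a real algebra of continuous functions on a compact space, containing the constants, includes every continuous function that takes equal values at any two points the algebra does not separate.

**Proposition A.6.** *If $d\ge2$, or if $\mathcal K$ contains no quadratic, then every field is attainable.*

*Proof.* Fix $R$, and let $\mathcal Q$ be the closed set of quadratics in $\mathcal K_R$.

*Step 1: fields that vanish near $\mathcal Q$.* Suppose $\partial_v^3G\ne0$, and choose $W$ with $W'(G)\neq0$. By (9), $\mathcal A_v$ contains $W'$ and $uW'$ for every local average $u$. If these agree at $G$ and $\tilde G$, then $u(G)=u(\tilde G)$ for all $u$, so $G=\tilde G$.

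Thus $\mathcal A_v$ separates $G$ from every other point. It follows that $\mathcal A_v$ approximates every continuous $f$ that vanishes on $\{\partial_v^3G=0\}$. By Lemma A.5, $fv$ is then a uniform limit of attainable fields.

If $G\notin\mathcal Q$, the cubic form $v\mapsto\langle\partial_v^3G,\varphi\rangle$ is nonzero for some kernel $\varphi$. Hence $\partial_v^3G\ne0$ for all $v$ in some basis, and this persists near $G$. A partition of unity expresses any field that vanishes near $\mathcal Q$ as a finite sum of fields $fv$ of the kind just treated.

*Step 2: separation on $\mathcal Q$.* On the finite-dimensional space of quadratics, each of $G(0)$, $\partial_iG(0)$ and $\partial_i\partial_jG(0)$ coincides with a local average. Write $q=G(0)$, $H=\nabla^2G$ and $h=q''=v^\intercal Hv>0$. Let $x_v$ minimize $G$ on the line $\mathbb Rv$.

Direct computation gives $W(1,q',q)=h^2$. More generally, if $y=a_0+a_1q'+a_2q$ with coefficients that are constant along $v$, then $W(y,q',q)=a_0h^2$. Apply this in three cases:

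- For $y=\partial_i\partial_jG(0)$, we have $a_0=H_{ij}$.
- For $y=\partial_iG(0)$, we have $a_0=\partial_iG(x_v)$.
- For $y=[q,q']=2hG(x_v)-hq$, we have $a_0=2hG(x_v)$.

The values of $\mathcal A_v$ therefore determine $H$, $\nabla G(x_v)$ and $G(x_v)$. Two quadratics that $\mathcal A_v$ does not separate must be translates of each other along $v$.

*Step 3: density on $\mathcal Q$ for $d\ge2$.* Use coordinates $(m,H,z)$, where $G(x)=m+\frac12(z+x)^\intercal H(z+x)$. Let $\mathcal V$ be the closure of the attainable fields in $C(\mathcal Q,\mathbb R^d)$.

By Step 2, $\mathcal V$ contains $fv$ and $fq'v$ whenever $f(m,H,z)$ is continuous and invariant under $z\mapsto z+sv$. The difference $q'-h\,v^\intercal z$ has this invariance. Hence $\mathcal V$ also contains $f\,(v^\intercal z)\,v$.

Given $k\ne0$ and a continuous $\phi(m,H)$, take $f=\phi\,e^{k^\intercal z}$ and any unit $v\perp k$. Rotate $k$ and $v$ together in their plane, and differentiate $fv$ with respect to the angle. Since $\mathcal V$ is closed,

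$$\phi\,e^{k^\intercal z}\big[\,\|k\|(v^\intercal z)v-k/\|k\|\,\big]\in\mathcal V.$$

The first term belongs to $\mathcal V$, and hence so does the second. Thus $\phi\,e^{k^\intercal z}a\in\mathcal V$ for every $a\in\mathbb R^d$. These fields span a dense subspace.

*Step 4.* Given $F$ and $\varepsilon>0$, choose an attainable $X$ with $\|F-X\|<\varepsilon$ on $\mathcal Q$. Take $X=0$ if $\mathcal Q$ is empty. Then $F-X$ is within $\varepsilon$ of a field that vanishes near $\mathcal Q$. Apply Step 1 and Lemma A.2(i). ∎

### A.4 Cost analysis

A smooth field $F$ is *cheap* if for all $R,\delta>0$ there are $C,t_0>0$ with the following property. For $|t|\le t_0$ and $\varepsilon,\beta\in(0,1)$, some design of length at most $C\beta^{-1}\varepsilon^{-2-\delta}$ ends within $\varepsilon$ of $e^{tF}\theta_0$ with probability at least $1-\beta$, whenever $\|\theta_0\|\le R$.

By Lemma A.1 each $Y_\varphi$ is cheap, and so is each $u_\varphi$ when $d=1$. The four-step commutator in Lemma A.2 is too inaccurate to preserve this property, so we use formulas of high order.

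**Lemma A.7.** *Let $(Z,r)$ be $(X+Y,1)$ or $([X,Y],2)$, and let $p\ge2$ be even. There is a composition $w(s)$ of at most $4\cdot9^p$ flows of $X$ and $Y$, each for a time in $[-s,s]$, such that*

$$\|w(s)\theta-e^{s^rZ}\theta\|\le(Ks)^p,\qquad K=10\cdot9^p\,d^2B .$$

*Here $B\ge1$ bounds the components of $X$ and $Y$, and their derivatives through order $p$, along the flows involved.*

*Proof.* Work first with formal power series in noncommuting $X$ and $Y$. Start from $e^{sX}e^{sY}$ if $r=1$, or from $e^{sX}e^{sY}e^{-sX}e^{-sY}$ if $r=2$.

Suppose $w(s)=\exp(s^rZ+s^kE+O(s^{k+1}))$ with $k>r$. Set

$$a^r=\frac1{8-8^{r/k}},\qquad b=8^{1/k}a.$$

Then $8a^r-b^r=1$ and $8a^k=b^k$. Also $a,b\le1$, since $r/k\le2/3$. The Baker–Campbell–Hausdorff formula gives

$$w(as)^8\,w(bs)^{-1}=\exp(s^rZ+O(s^{k+1})).$$

At most $p$ repetitions make the error $O(s^p)$.

Now let $X$ and $Y$ act as derivations on a coordinate function $f$. A product of $p$ such derivations applied to $f$ is bounded by $p!\,(dB)^p$. Expand $f(w(s)\theta)$ by Taylor's formula, one flow at a time, starting with the last. If there are $M$ flows, the remainder of total order $p$ is at most $(MdBs)^p$. The remainder for $f(e^{s^rZ}\theta)$ is at most $(2pdBs)^p$. The terms of lower order agree. ∎

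A *formula* is a tree whose leaves are fields and whose other nodes are sums of two fields, scalar multiples, or brackets. Say that $F$ is *rapidly generated on $\mathcal K_R$* if there are a constant $C$, a finite set of cheap leaves, and formulas $F_1,F_2,\dots$ in these leaves such that, on $\mathcal K_R$:

(a) $F_j$ has depth at most $Cj$, and its scalars are bounded by $C$.

(b) $\|F_j-F\|\le C\exp(-2^j/C)$.

(c) For every $p$, the derivatives through order $p$ of each node of $F_j$ are bounded by $\exp(C(p+j)^2)$.

**Lemma A.8.** *A smooth field that is rapidly generated on every $\mathcal K_R$ is cheap.*

*Proof.* Fix $R$ and $\delta\in(0,1)$. Choose $t_0$ so that the flow of $F$ from the ball of radius $R$ stays in the ball of radius $R+1$. Use the formulas for $\mathcal K_{R+2}$. It suffices to treat small $\varepsilon$.

Let $\ell=\log(1/\varepsilon)$. By (b), some $j=O(\log\ell)$ gives $\|F_j-F\|\le\varepsilon^2$. This formula has depth $J=O(\log\ell)$. Take $p=2\lceil(\log\ell)^2\rceil$, let $B$ be the bound in (c), and let $K$ be as in Lemma A.7. Define

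$$\tau=\varepsilon^{2/p}/K,\qquad n=4\cdot9^p\lceil1/\tau\rceil .$$

Since $\log K=O((\log\ell)^4)$, we have $J\log(8n)=O(\ell/\log\ell)$. That is,

$$(8n)^J=\varepsilon^{-o(1)}. \tag{12}$$

Consider the flow of a sum or bracket node for a time in $[-\tau,\tau]$. Split it into $\lceil1/\tau\rceil$ equal pieces. Apply Lemma A.7 to each piece with $s\le\tau$, using the inverse composition for negative time. This replaces the flow by at most $n$ flows of its children, each again for a time in $[-\tau,\tau]$. A scalar node needs only a splitting of time.

Each piece has truncation error at most $(K\tau)^p=\varepsilon^2$. Since $K\tau\le1/2$, errors are amplified by a factor of at most 2 within a piece, and by at most 2 along the flow of the node. If $e_i$ bounds the error for nodes of height at most $i$, we may therefore take

$$e_{i+1}=4n(e_i+\varepsilon^2).$$

Execute the leaf flows with accuracy $e_0=\varepsilon^{1+\delta}$. Then $e_J\le(8n)^Je_0$. Each level adds an excursion of at most $K\tau+e_J$, and $J(K\tau+e_J)\to0$. So all flows in the construction stay in the ball where the bounds apply.

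Cover the time interval with at most $\lceil t_0/\tau\rceil$ flows of the root. By (12) and Gronwall's inequality for $F$, the final error is $\varepsilon^{1+\delta-o(1)}\le\varepsilon$.

The number of leaf flows is $\varepsilon^{-o(1)}$. Divide the failure probability $\beta$ equally among them. Since the leaves are cheap, the total length is at most $\beta^{-1}\varepsilon^{-(1+\delta)(2+\delta)-o(1)}$. As $\delta$ is arbitrary, $F$ is cheap. ∎

The next lemma performs division by a Newton iteration. Below, *polynomial* means polynomial in local averages.

**Lemma A.9.** *Suppose $yv$ and finitely many fields $y_{lk}v$ are given by formulas in cheap polynomial fields, and that*

$$D=\sum_lW(y_{l1},y_{l2},y_{l3})^2>0\quad\text{on }\mathcal K_R.$$

*Then $(y/D)v$ is rapidly generated on $\mathcal K_R$.*

*Proof.* After scaling, $D$ takes values in $[\kappa,1]$ for some $\kappa\in(0,1/2)$. Define

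$$\lambda_0=1,\qquad x_j=\lambda_j^6D,\qquad \lambda_{j+1}=\lambda_j(7-x_j)/6.$$

Then $x_{j+1}=\Phi(x_j)$, where $\Phi(x)=x(7-x)^6/6^6$. This map is increasing on $[0,1]$, with $\Phi(x)>x$ on $(0,1)$, $\Phi(1)=1$ and $\Phi'(1)=0$. Hence $0\le1-x_j\le C\exp(-2^j/C)$. This gives (b) for $F_j=\lambda_j^6\,y\,v$.

Multiplying the three arguments of a Wronskian by a functional $\lambda$ multiplies it by $\lambda^3$. Therefore

$$x_j=\sum_lW(\lambda_jy_{l1},\lambda_jy_{l2},\lambda_jy_{l3})^2.$$

By (8), multiplication by $x_j$ is performed by a fixed formula involving the $\lambda_jy_{lk}$. So $\lambda_{j+1}y_{lk}$ and $\lambda_{j+1}^6y$ are obtained from $\lambda_jy_{lk}$ and $\lambda_j^6y$ by formulas that do not depend on $j$. This proves (a).

Finally, $\lambda_j$ is a polynomial in $D$ of degree less than $7^j$, bounded by $\kappa^{-1/6}$ on $[\kappa,1]$. By Markov's inequality for polynomials, its $k$th derivative there is at most $C(C\,49^j)^k$. A fixed polynomial in local averages has derivatives of order $p$ bounded by $Ce^{Cp^2}$. The chain and product rules now give (c). ∎

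### A.5 Proofs of the main results

*Proof of Thm. 2.2.* Prop. A.6 and Lemma A.2(ii) show that (ii) implies (i). The converse is the last example of Section 3. ∎

*Proof of Thm. 2.1.* Suppose the paths can be tracked, and let $\Gamma_k\to\Gamma$. With a common design and noise, the iterates for $\Gamma_k$ converge almost surely to those for $\Gamma$. For $\varepsilon<1/2$, (4) then gives $\limsup_k\|\vartheta(\Gamma_k)-\vartheta(\Gamma)\|_\infty\le2\varepsilon$. This proves necessity.

For sufficiency, the difficulty is that two target paths may arrive at the same translated objective with different velocities. We remove such collisions by a random perturbation. Fix a small $\eta>0$.

*Coordinates.* For $G=\Gamma(\theta+\cdot)$, define the shape $\Sigma=G(c_1(G)+\cdot)$ and the position $z=-c_1(G)$. Then $\Sigma$ does not depend on $\theta$, and $z=\theta-c_1(\Gamma)$. Any continuous function of $(\Sigma,z)$ is a field.

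Let $z_0$ be the initial position. The map $\Gamma\mapsto(\Sigma,z_0)$ is a continuous injection of $\mathcal K$. By Tietze's theorem and smoothing in time, there is a continuous $\Psi_t(\Sigma,z)$, defined for all $z$, such that $\Psi_0=0$, the derivative $\partial_t\Psi$ is bounded and continuous, and

$$\|\theta_0+\Psi_t(\Sigma,z_0)-\vartheta_t(\Gamma)\|\le\eta .$$

*Random cells.* Cover the possible values of $z_0$ by a finite grid of cubes of side $a\le\eta/\sqrt d$. Take $a$ so small that $\Psi_t(\Sigma,\cdot)$ varies by at most $\eta$ on any such cube. Shift the grid by $(Ia/J)(1,\dots,1)$, where $J\ge d/\eta$ and $I$ is uniform on $\{0,\dots,J-1\}$.

The *core* of a cube is the set of its points at distance at least $a/(2J)$ from the boundary. For each coordinate, at most one value of $I$ puts $z_0$ closer than this to a face. Hence $z_0$ lies in a core with probability at least $1-\eta$.

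Choose independent uniform points $p_k$ in the cores. With $o_k$ the center of cube $k$, set

$$\gamma_k(t,\Sigma)=p_k+\Psi_t(\Sigma,o_k).$$

Fix $\Sigma$ and $I$. The curves $\gamma_k$ and $\gamma_l$ come within $5\rho$ of each other at a common time only if $p_k-p_l$ lies within $5\rho$ of a fixed curve of bounded length. This has probability $O(\rho^{d-1})$, uniformly in $\Sigma$.

Since $d\ge2$, we can choose $\rho\le\eta$ so that all the curves stay $5\rho$ apart with probability at least $1-\eta$. Round each $p_k$ to a fixed finite $\rho/2$-net of its core. The random choices now have finitely many outcomes, and the separation on this event is at least $4\rho$.

*Two flows.* For each outcome, first use a Lipschitz field that equals $\Lambda(p_k-z)$ on core $k$ and vanishes on the boundaries of the cubes and outside them. For large $\Lambda$, it carries each core to within $\rho/2$ of $p_k$ without leaving that core. Next use

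$$F_t(\Sigma,z)=\sum_k\omega\Big(\frac{z-\gamma_k(t,\Sigma)}{\rho}\Big)\,\partial_t\gamma_k(t,\Sigma),$$

where $\omega$ is a smooth cutoff, equal to 1 on the unit ball and 0 outside the ball of radius 2. When the curves are $4\rho$ apart, this flow translates the ball of radius $\rho$ about $p_k$ rigidly along $\gamma_k$.

By Thm. 2.2, each flow can be tracked with $\varepsilon=\rho/2$. Insert idle steps so that all outcomes have the same length, the first flow occupies an arbitrarily small fraction of it, and the second is spread evenly over the rest. For each $\Gamma$, the resulting design has tracking error $O(\eta)$ with probability $1-O(\eta)$, with absolute constants. ∎

*Proof of Thm. 2.3.* First consider any family satisfying (A1) with $d=1$. The proof of Lemma A.5 expresses $D_0$ as a formula in local averages, which are cheap. Lemma A.9 with $y=D=D_0$, followed by Lemma A.8, shows that the constant field is cheap.

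Restricting to lines as before, constant unit fields are cheap in every dimension. By (11), each $yv$ with $y\in\mathcal L_v$ is then a formula in cheap polynomial fields.

Fix $R'$ and a coordinate vector $v$, and let $P/Q$ be the corresponding component of $F$. By hypothesis, Lemma A.4 and compactness, there is a finite sum $\rho=\sum_l(\tilde W_l')^2$ that is positive on $\mathcal K_{R'}$, where the $\tilde W_l$ are Wronskians of local averages. By (9), $\mathcal A_v$ contains $\rho$ and $\rho u$ for every local average $u$. For large $k$ it therefore contains both $\rho^kP$ and $\mu=\rho^kQ$.

Multiply each argument of each Wronskian in (10) by $\mu$. This expresses $D=\mu^6D_0>0$ as a sum of squared Wronskians of elements of $\mathcal L_v$. Moreover,

$$y=\mu^5D_0\,\rho^kP\in\mathcal L_v,\qquad y/D=P/Q.$$

By Lemma A.9, $(P/Q)v$ is rapidly generated on $\mathcal K_{R'}$. Summing over the coordinates, so is $F$. By Lemma A.8, $F$ is cheap. Split $[0,1]$ into a fixed number of intervals of length at most $t_0$ and apply Gronwall's inequality. ∎

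*Proof of Cor. 2.4.* Let $\mathcal K^{(j)}$ be the set of objectives satisfying (6). It satisfies (A1) by the Arzelà–Ascoli theorem. We construct radii $R_j$ and designs recursively, starting from $R_1=1$.

By Thm. 2.2, choose $\mathcal D_j$ to track $\frac d{dt}\vartheta_t=c_{1/j}(\Gamma)-\vartheta_t$ with $\varepsilon=j^{-2}$, for $\Gamma\in\mathcal K^{(j)}$ and initial norm at most $R_j$. Choose $S_j\ge1$ so that $g=1$ on the unit neighborhood of all these paths.

During stage $j$,

$$\frac{1+\|\theta\|}{2S_j}\le g(\theta)\le1+\|\theta\|.$$

Any $\Gamma$ in the corollary has at most quadratic growth. Hence one step multiplies $1+\|\theta_n\|$ by at most $1+A_j(C_\Gamma+|\nu_{n+1}|)$, where $A_j$ depends only on $\mathcal D_j$ and $S_j$. With $N_i$ the length of $\mathcal D_i$, set

$$B_j=1+\sum_{i\le j}A_iN_i,\qquad R_{j+1}=\exp(j^2B_j).$$

At the end of stage $j$, the mean of $\log(1+\|\theta_n\|)$ is at most $CB_j$, where $C$ depends on $\Gamma$, $\theta_0$ and $\sigma$. By Markov's inequality, stage $j+1$ starts outside the ball of radius $R_{j+1}$ with probability at most $C/j^2$. Also $\Gamma\in\mathcal K^{(j)}$ for all large $j$. By the Borel–Cantelli lemma, almost surely all but finitely many stages track their flows.

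Uniqueness of the minimizer gives $c_{1/j}(\Gamma)\to\theta^{\rm opt}$. Let $r_j$ be the distance to $\theta^{\rm opt}$ at the start of stage $j$. Then $r_{j+1}\le e^{-1}r_j+o(1)$, and the distance during stage $j$ is at most $r_j+o(1)$. Hence $\theta_n\to\theta^{\rm opt}$. ∎
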